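# Tracking without Persistency of Excitation: Optimal Rates for Causal Lipschitz Control of a Rotating Rigid Body and a Unicycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a tracking error can be driven to zero when the reference need not be persistently exciting. We treat the angular velocities of a rigid body with two torques, and the kinematic unicycle. The reference velocities have a known bound, and the reference inputs obey a known Hölder bound of order $\theta>0$. Consider any causal controller whose correction is linearly bounded by the error near zero, and any nonzero initial error. We show that some such reference keeps the error above a multiple of $t^{-\theta/(\theta+2)}$ (rigid body) or $t^{-\theta/(\theta+1)}$ (unicycle) for all large $t$. We then construct time-periodic feedbacks, locally Lipschitz in the state, that attain these rates for all such references. For the rigid body, we also obtain explicit strict input-to-state stable (ISS) Lyapunov functions. With an arbitrarily short preview of the reference, every exponent below one becomes attainable.

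## 1. Introduction

Strict Lyapunov functions turn a feedback design into quantitative robustness estimates, such as the ISS property of Sontag (1989). Tracking designs often supply only non-strict ones. Extending Mazenc (2003), Malisoff and Mazenc (2005) showed how to make an ISS Lyapunov function strict when its decay rate is persistently exciting (PE). They applied this to a velocity tracking problem for a rigid body with two torques, taken from Lefeber (2000). They also observed that their design extends to other references $\omega_r$ under the PE condition

$$\int_{t-\tau}^t\big[\omega_{1r}^2(s)+\omega_{2r}^2(s)\big]ds\ \ge\ \varepsilon>0\qquad\forall t\ge\tau. \tag{1}$$

Condition (1) excludes references that make arbitrarily long pauses. Similar restrictions are familiar for wheeled vehicles (Jiang & Nijmeijer, 1997). Controllers that combine tracking and parking typically require the reference to be either exciting or convergent (Do et al., 2004; Wang et al., 2015). Arbitrary references can be followed if a small residual error is accepted (Morin & Samson, 2003; Grushkovskaya & Zuyev, 2019).

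Two limitations are known. For a class of systems that includes the unicycle, Lizárraga (2004) proved that no continuous feedback using only the current reference data asymptotically stabilizes all feasible trajectories. His reference inputs have no prescribed modulus of continuity. Also, Lipschitz feedback cannot exponentially stabilize a rest point of a nonholonomic driftless system; see M'Closkey and Murray (1997). Neither result identifies the best rate over a given class of references, and we know of no published result that does.

This note finds that rate when (1) is dropped, the reference velocities are bounded, and the reference inputs satisfy a Hölder bound of order $\theta$. Among causal controllers with a linear gain bound, the optimal exponent is $\theta/(\theta+2)$ for the rigid body and $\theta/(\theta+1)$ for the unicycle. Strict ISS Lyapunov functions for the rigid body thus survive the loss of (1), but only polynomial decay can be guaranteed.

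The exponent comes from a simple balance. For the rigid body, an oscillating torque of size $\varepsilon$ and period $\ell$ moves the unactuated error at speed $\varepsilon^2\ell^2$. The reference can imitate this oscillation and cancel its effect, unless $\ell^\theta$ is at most of order $\varepsilon$.

Building a bad reference from the controller's own action is in the spirit of Lizárraga (2004). Stabilization by periodic feedback is classical (Coron, 1992), and the double integral in (8) below is the device of Mazenc (2003) and Malisoff and Mazenc (2005). We apply it to a sequence of oscillations whose frequencies are matched to the size of the error.

Section 2 contains the definitions and a scalar Lyapunov construction. Section 3 proves the matching bounds. Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries

We write $\mathcal K_\infty$ for the continuous, increasing, unbounded functions on $[0,\infty)$ that vanish at zero. Subscripts $t,s,z$ denote partial derivatives, and $\{x\}$ is the fractional part of $x$.

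The rigid body equations are

$$\dot\omega_1=\delta_1+u_1,\qquad \dot\omega_2=\delta_2+u_2,\qquad \dot\omega_3=\omega_1\omega_2,$$

with torques $\delta_i$ and disturbances $u_i$. Given a reference with $\dot\omega_{3r}=\omega_{1r}\omega_{2r}$, put $a_i=\omega_i-\omega_{ir}$ and $v_i=\delta_i-\dot\omega_{ir}$ for $i=1,2$. Also put $z=\omega_3-\omega_{3r}$ and $\rho=(\omega_{2r},\omega_{1r})$. The error $e=(a,z)\in\mathbb R^2\times\mathbb R$ satisfies

$$\dot a=v+u,\qquad \dot z=a_1a_2+\rho_1a_1+\rho_2a_2. \tag{$\Sigma_0$}$$

As we recall in Section 4, the tracking error of the undisturbed unicycle satisfies

$$\dot a=v,\qquad \dot z=a_1\dot a_2+\rho_1a_1+\rho_2\sin a_2, \tag{$\Sigma_1$}$$

where $\rho$ again consists of the reference velocities. We treat both systems together as $(\Sigma_d)$, $d\in\{0,1\}$.

**Definition 1.** Let $\theta,M>0$. Write $\theta+1-d=k+\gamma$, with $k\ge0$ an integer and $0<\gamma\le1$. The *reference class* $\mathcal R=\mathcal R(\theta,M)$ consists of the $C^k$ functions $\rho:[0,\infty)\to\mathbb R^2$ for which

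$$\|\rho\|:=\max\left\{\sup_t|\rho(t)|,\ \sup_{t\ne t'}\frac{|\rho^{(k)}(t)-\rho^{(k)}(t')|}{|t-t'|^\gamma}\right\}\le M.$$

Thus $\theta$ is the Hölder order of the reference inputs, which are torques when $d=0$ and velocities when $d=1$. We set

$$\lambda=\frac{\theta}{\theta+2-d},\qquad\text{so that}\qquad \frac1\lambda=1+\frac{2-d}{\theta}.$$

**Definition 2.** A *causal response of gain $L$ from $e_0$* assigns to each $\rho\in\mathcal R$ a solution $e^\rho$ of $(\Sigma_d)$ on $[0,\infty)$, with $e^\rho(0)=e_0$, $u=0$ and some locally integrable $v$, such that:

(i) if $\rho=\tilde\rho$ on $[0,t]$, then $e^\rho=e^{\tilde\rho}$ on $[0,t]$;

(ii) for some $r_0\in(0,1]$ independent of $\rho$, we have $|v(t)|\le L|e^\rho(t)|$ for almost all $t$ with $|e^\rho(t)|\le r_0$.

Subject to (ii), the controller may be discontinuous and have unlimited memory. It may also use derivatives of the reference.

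**Definition 3** (Malisoff & Mazenc, 2005). A $C^1$ function $V(t,e)$ is a *strict dissipative (DIS) Lyapunov function* for a closed-loop system if there are $\alpha_1,\alpha_2,\alpha_3,\mu,\Omega\in\mathcal K_\infty$ such that, everywhere,

$$\alpha_1(|e|)\le V\le\alpha_2(|e|),\qquad |\nabla V|\le\alpha_3(|e|),\qquad \dot V\le-\mu(|e|)+\Omega(|u|).$$

Such a $V$ satisfies $\dot V\le-\mu(|e|)/2$ when $|e|\ge\mu^{-1}(2\Omega(|u|))$. It is therefore a strict ISS Lyapunov function, and the system is ISS.

We now define the oscillations used by our feedback. Fix three smooth functions:

- $\chi$, with values in $[0,1]$, compact support in $(1/2,2)$, and $\chi=1$ on $[2/3,3/2]$;
- $\zeta$, equal to $1$ on $[0,1/2]$ and to $0$ on $[3/4,\infty)$;
- $\psi$, with compact support in $(0,1/2)$, $\int(\psi^{(d)})^2=1$, and $\int t^i\psi(t)\,dt=0$ for $0\le i\le k$.

A multiple of the $(k+1)$st derivative of a bump function serves as $\psi$.

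Let $N$ be a large integer. The letter $C$ denotes constants that depend on $d,\theta,M$ and these three functions, but not on $N$, $j$ or $\rho$. For $j\in\mathbb Z$, put

$$\ell_j=\frac1{N\lceil2^{-j/\theta}\rceil},\qquad h_j=\min\{2^j,2^{(1-d)j/2}\},\qquad A_j(s)=h_j\ell_j\,\chi(2^{-j}s).$$

Considering $j\le0$ and $j\ge0$ separately gives

$$\ell_j\le 1/N,\qquad \max\{h_j,h_j^2\}\le2^j,\qquad \ell_j^\theta\le N^{-\theta}h_j. \tag{2}$$

Let $\psi_j(t)=\psi(\{t/\ell_j\})$ if $\lfloor t\rfloor\equiv j\pmod 2$, and $\psi_j(t)=0$ otherwise. Let $\varphi_j=\ell_j^d\psi_j^{(d)}$. These functions are smooth and 2-periodic, and $\int_0^2\varphi_j^2=1$. For $z\neq0$, write $s=|z|$ and $\sigma=\operatorname{sgn}z$, and define

$$\phi(t,z)=\sum_jA_j(s)\psi_j(t),\qquad \Phi_1(t,z)=-\sigma\sum_jA_j(s)\varphi_j(t),$$

$$P(t,s)=\sum_j\ell_j^{-d}A_j(s)^2\varphi_j(t)^2,\qquad D(s)=\frac12\sum_j\ell_j^{-d}A_j(s)^2.$$

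All four are set to zero at $z=0$. Note that $D$ is the time average of $P$.

For each $(t,s)$ with $s>0$, exactly one $j\equiv\lfloor t\rfloor\pmod2$ satisfies $2^{j-1}\le s<2^{j+1}$. We call it the *active index*. All other terms of $\phi$, $\Phi_1$ and $P$ vanish near $(t,s)$. In pointwise estimates, $j$ always denotes the active index. Consecutive $h_j$ have bounded ratios, as do consecutive $\ell_j$. Hence

$$C^{-1}h_j^2\ell_j^{2-d}\le D(s)\le Ch_j^2\ell_j^{2-d},\qquad P\le CD,\qquad D(s)\le Cs/N. \tag{3}$$

In particular, there is $c_N>0$ such that

$$D(s)\ge c_N\Delta(s),\qquad \Delta(s):=\min\{s^{1+1/\lambda},s^{1-d}\}. \tag{4}$$

Our feedback will make $\dot z$ close to

$$f(t,z):=\rho_1\Phi_1+\rho_2\phi+\Phi_1\partial_t^d\phi=\rho_1\Phi_1+\rho_2\phi-\sigma P.$$

The terms containing $\rho$ can be far larger than $P$. The next lemma removes them.

**Lemma 4.** *If $N$ is large enough, then for every $\rho\in\mathcal R$ the function $W(t,z)$ in (8) is $C^1$ on $\{z\ne0\}$, where it satisfies*

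$$\tfrac12|z|\le W\le2|z|,\qquad |W_z|\le2,\qquad |W_t|\le C|z|,\qquad W_t+W_zf\le-\tfrac12D(|z|). \tag{5}$$

*Proof.* Fix $\sigma$ and put $q_j=\sigma\rho_2\psi_j-\rho_1\varphi_j$. Then $\sigma f=A_jq_j-P$ and $|q_j|\le C$.

Call the intervals $[i\ell_j,(i+1)\ell_j]$ *cells*. On a cell, $\rho$ differs from its Taylor polynomial of degree $k$ by at most $C\ell_j^{\theta+1-d}$. Both $\psi$ and $\psi^{(d)}$ annihilate such polynomials. The integral of $q_j$ over a cell is therefore at most $C\ell_j^{\theta+2-d}$ in absolute value.

Define

$$Q_j(t)=\zeta(\{t/\ell_j\})\int_{\ell_j\lfloor t/\ell_j\rfloor}^tq_j(r)\,dr .$$

This function is $C^1$. It vanishes near the ends of each cell, and on the unit intervals where $\psi_j$ is switched off. On the first half of a cell, $\dot Q_j=q_j$. On the second half, $q_j=0$ and $\dot Q_j$ equals $\zeta'/\ell_j$ times the cell integral. Thus

$$|Q_j|\le C\ell_j,\qquad |\dot Q_j-q_j|\le C\ell_j^{\theta+1-d}. \tag{6}$$

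Let $\Psi_j(r,s)$ be the flow of the scalar equation $dx/dr=A_j(x)$, which is given by a quadrature. It satisfies $A_j(\Psi_j)=A_j(s)\,\partial_s\Psi_j$ and $\partial_s\Psi_j=\exp\int_0^rA_j'(\Psi_j)$. Set

$$Y(t,s)=s+\sum_j\big[\Psi_j(-Q_j(t),s)-s\big].$$

Again only the active term is nonzero near a given point. Since $|A_j'|\le C\ell_j$, we obtain from (2) and (6) that

$$Y_t=-Y_sA_j\dot Q_j,\qquad |Y_s-1|\le C/N,\qquad |Y-s|\le Cs/N. \tag{7}$$

Finally, let

$$W(t,z)=Y(t,s)+\xi(t,s),\qquad \xi(t,s)=\frac12\int_{t-2}^t\!\int_r^tP(r',s)\,dr'\,dr. \tag{8}$$

Then $\xi_t=P-D$ and $0\le\xi\le CD$. Also $|\xi_s|\le CD/s$, which is $O(1/N)$ by (3). With (6) and (7), this gives the first three parts of (5) for large $N$. Moreover,

$$W_t+W_zf=-D+Y_sA_j(q_j-\dot Q_j)+(1-Y_s-\xi_s)P+\xi_sA_jq_j .$$

By (6), (2) and (3), the second term on the right is bounded by $Ch_j\ell_j^{\theta+2-d}\le CN^{-\theta}D$. The third is bounded by $CD/N$. So is the fourth, because $A_j\le Cs/N$. The last part of (5) follows for large $N$. ∎

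We set $W(t,0)=0$. By (5), $W$ is then locally Lipschitz everywhere.

## 3. The Optimal Decay Rate

We now show that $\lambda$ is the best exponent that a causal controller of finite gain can guarantee on $\mathcal R$.

**Theorem 5.** *Let $d\in\{0,1\}$ and $\theta,M>0$.*

*(a) For each $L>0$ there is $c>0$ with the following property. For every $e_0\ne0$ and every causal response of gain $L$ from $e_0$, some $C^\infty$ reference $\rho\in\mathcal R(\theta,M)$ satisfies*

$$\liminf_{t\to\infty}\,t^{\lambda}|e^\rho(t)|\ge c .$$

*(b) For large $N$, the feedback $v=K(t,e,\rho(t))$ in (14) is continuous, 2-periodic in $t$, and zero at $e=0$. It is locally Lipschitz in $(e,\rho)$ uniformly in $t$, and locally Lipschitz in all variables if $\theta\ge1$. For each $R>0$ there is $C_R$ such that, when $u=0$,*

$$|e(t)|\le \frac{C_R\,|e(t_0)|}{\big(1+|e(t_0)|^{1/\lambda}(t-t_0)\big)^{\lambda}} \tag{9}$$

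*for all $\rho\in\mathcal R(\theta,M)$, $t\ge t_0\ge0$ and $|e(t_0)|\le R$.*

*(c) If $d=0$, then for every $\rho\in\mathcal R(\theta,M)$ the function (17) is a strict DIS Lyapunov function for this closed loop. Its comparison functions do not depend on $\rho$.*

Steps 1 and 2 prove (a). Steps 3 to 5 prove (b) and (c).

**Step 1: Construction of the reference.** In Steps 1 and 2, constants may also depend on $L$. They do not depend on the parameters $\varepsilon,\ell,\eta,H$ introduced below.

Put $\Lambda=2L+M+1$. Let $\mathcal E$ be the set of locally absolutely continuous functions $e=(a,z)$ on $[0,\infty)$ with $e(0)=e_0$ and $|\dot e|\le\Lambda|e|$ almost everywhere on $\{|e|\le r_0\}$. Every $e^\rho$ belongs to $\mathcal E$. With $\tau=\Lambda^{-1}\ln(9/8)$, Gronwall's inequality gives, for $e\in\mathcal E$,

$$|e(t')|\le r_0/2,\quad|t-t'|\le\tau\quad\Longrightarrow\quad|e(t)-e(t')|\le\tfrac18|e(t')|. \tag{10}$$

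Fix $\kappa\in C_c^\infty((1,2))$ with $\int\kappa=1$ and $\int t\kappa(t)\,dt=0$, and put $\kappa_\ell(t)=\kappa(t/\ell)/\ell$. Fix a nonnegative $B\in C_c^\infty((\tau/2,\tau))$ with $\|B\|\le M/4$ and $\beta:=\int B\in(0,1]$.

We build the reference in stages. A *stage of size* $\varepsilon$ has time scale $\ell=(H\varepsilon)^{1/\theta}$. Its length $T$ is the largest multiple of $\tau$ for which

$$\varepsilon\,\ell^{2-d}\,T\le\eta. \tag{11}$$

We will choose $H$ large, then $\eta$ small, and then an upper bound $\varepsilon_*$ for $\varepsilon$. In particular, we require $4\varepsilon\le r_0$, $2\ell<\tau$ and $T\ge4\tau$.

Measure time from the start of the stage. Let $S(x)=\min\{1,\max\{0,x\}\}$. Given $e\in\mathcal E$, define

$$y(t)=S\Big(\frac t\tau\Big)\,S\Big(\frac{T-t}\tau-1\Big)\,S\Big(3-\frac{|e(t)|}\varepsilon\Big)\,a_2(t),\qquad g=(\kappa_\ell*y)^{(d)},$$

with $y=0$ outside the stage. Then $|y|+|\dot y|\le C\varepsilon$ almost everywhere. The function $g$ is smooth, is supported in $(0,T)$, and satisfies $|g|\le C\varepsilon$.

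For $i\ge1$ we have $|(\kappa_\ell*y)^{(i)}|\le C_i\varepsilon\ell^{1-i}$. Since $k+d\ge1$, we may interpolate between $i=k+d$ and $i=k+d+1$. The $\gamma$-Hölder seminorm of $g^{(k)}$ is therefore at most

$$C\varepsilon\ell^{1-k-d-\gamma}=C\varepsilon\ell^{-\theta}=C/H .$$

We choose $H$ so that $\|g\|\le M/4$ for all small $\varepsilon$.

Let $t_n=n\tau$. Put $\sigma_n=1$ if $z(t_n)\ge0$, and $\sigma_n=-1$ otherwise. On the stage, define

$$\rho(t)=(-g(t),0)+\sum_{n:\ 0\le t_n<T,\ |e(t_n)|\ge\varepsilon}\sigma_nB(t-t_n)\frac{a(t_n)}{|e(t_n)|}. \tag{12}$$

The first term imitates the controller. The pulses in the sum transfer error from $a$ to $z$.

Concatenate stages of sizes $\varepsilon_i=(\beta/2)^i\min\{|e_0|,\varepsilon_*\}$, $i\ge0$. This defines a smooth function $\mathcal Ae$ on $[0,\infty)$. A locally finite sum of disjointly supported functions of norm at most $M/4$ has norm at most $M/2$, since any two times involve at most two summands. Applying this to the functions $g$ and to the pulses shows that $\mathcal A$ maps $\mathcal E$ into $\mathcal R$.

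The stage times do not depend on $e$, and within a stage (12) uses $e$ with a delay of at least $\ell$. Hence for each $\bar t$ there is $\delta>0$ such that, for $t\le\bar t$, the values of $e$ on $[0,t]$ determine those of $\mathcal Ae$ on $[0,t+\delta]$.

Put $\rho^0=0$ and $\rho^{n+1}=\mathcal Ae^{\rho^n}$. By causality and induction, $e^{\rho^n}$ and $e^{\rho^{n+1}}$ agree on $[0,\min\{n\delta,\bar t\}]$. The sequence $\rho^n$ is therefore eventually constant on each bounded interval. Its limit $\rho$ is smooth and lies in $\mathcal R$, and causality gives $\rho=\mathcal Ae^\rho$. We fix this $\rho$ and write $e=e^\rho$.

**Step 2: The lower bound.** We claim that if $|e|\ge\varepsilon$ at the start of a stage of size $\varepsilon$, then $|e|\ge\beta\varepsilon/2$ throughout that stage.

Let $t\in[0,T]$, and let $t_n\le t$ be the last grid time with $|e(t_n)|\ge\varepsilon$. If $t<t_{n+1}$, then (10) gives $|e(t)|\ge8\varepsilon/9$, as required.

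Otherwise, $|e|<\varepsilon$ at every grid time in $[t_{n+1},t]$. By (10), $|e|\le2\varepsilon$ on $[t_n,t]$. On this interval,

$$|\dot a|\le C\varepsilon,\qquad |a_1(a_2^{(d)}-g)|\le C\varepsilon^2,\qquad |\sin a_2-a_2|\le C\varepsilon^2.$$

A pulse acts during $[t_n,t_{n+1}]$, and there (10) gives $a(t_n)\cdot a\ge|a(t_n)|^2-|e(t_n)|^2/8$. Integrating the equation for $z$, we obtain

$$\sigma_nz(t_{n+1})\ \ge\ |z(t_n)|+\beta\frac{|a(t_n)|^2}{|e(t_n)|}-\frac\beta8|e(t_n)|-C\varepsilon^2\ \ge\ \frac78\beta\varepsilon-C\varepsilon^2 .$$

The second inequality uses $|z|\ge\beta z^2/|e|$.

No pulse acts on $[t_{n+1},t]$, so there $\dot z=a_1(a_2^{(d)}-g)$. Let $J=[t_{n+1},t]\cap[\tau,T-2\tau]$. The rest of $[t_{n+1},t]$ has length at most $2\tau$, so it changes $z$ by at most $C\varepsilon^2$.

On $J$ we have $y=a_2$. Put $X=y$ if $d=1$, and $X(r)=\int_{-\infty}^ry$ if $d=0$. With $E=X-\kappa_\ell*X$, we then have $\dot z=a_1\dot E$ on $J$. Convolution with $\kappa_\ell$ reproduces affine functions, and $|X^{(2-d)}|\le C\varepsilon$. Taylor's formula therefore gives $|E|\le C\varepsilon\ell^{2-d}$. Integrating by parts and using (11),

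$$\Big|\int_Ja_1\dot E\Big|\le C\varepsilon^2\ell^{2-d}(1+T)\le C\varepsilon^2+C\eta\varepsilon .$$

Thus $|z(t)|\ge(\frac78\beta-C\eta-C\varepsilon)\varepsilon$. This is at least $\beta\varepsilon/2$ once $\eta$ and $\varepsilon_*$ are small, which proves the claim.

By induction, $|e|\ge\varepsilon_{i+1}$ throughout stage $i$. By (11), the length of that stage is at least $c'\varepsilon_i^{-1/\lambda}$, where $c'=\frac12\eta H^{-(2-d)/\theta}$. Now measure time from zero again. If $t$ lies in stage $i\ge1$, then $t\ge c'\varepsilon_{i-1}^{-1/\lambda}$, so

$$|e(t)|\ge(\beta/2)^2\varepsilon_{i-1}\ge(\beta/2)^2(c'/t)^\lambda .$$

This proves (a).

**Step 3: The feedback.** If $d=0$, put

$$\Phi_2=\phi,\qquad F=\Phi_1\Phi_2+\rho_1\Phi_1+\rho_2\phi .$$

If $d=1$, put

$$\Phi_2=\arcsin\phi,\qquad F=\frac{\Phi_1\,\partial_t\Phi_2+\rho_1\Phi_1+\rho_2\phi}{1-\Phi_1\,\partial_z\Phi_2}.$$

In the second case $h_j\le1$, so $|\phi|\le C/N\le1/2$ for large $N$. In both cases $\Phi=(\Phi_1,\Phi_2)$ satisfies

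$$|\partial_t^i\partial_z^l\Phi|\le Ch_j\ell_j^{1-i}|z|^{-l}\qquad(i+l\le2,\ z\ne0). \tag{13}$$

By (2), it follows that $|\Phi_t|\le C|z|$, $|\Phi_z|\le C\ell_j\le C/N$ and $|\Phi||\Phi_z|\le C/N$. For large $N$, the denominator of $F$ is therefore at least $1/2$, and $|\Phi|\le|z|/2$. Since $\ell_j\to0$ as $z\to0$, the function $\Phi$ is $C^1$, with zero gradient on $\{z=0\}$.

Define

$$b=a-\Phi(t,z),\qquad G=\Phi_t+\Phi_zF,\qquad K(t,e,\rho)=G-2(1+|b|)^{1-d}\,b. \tag{14}$$

Then $|(b,z)|$ lies between $|e|/2$ and $3|e|/2$.

To check the regularity of $K$, regard $\rho$ as an independent variable and keep $(z,\rho)$ in a bounded set. By (13),

$$F=O(h_j\ell_j),\qquad F_z=O(h_j\ell_j/|z|),\qquad F_t=O(h_j).$$

Hence $G=O(|z|)$, $G_z=O(1)$ and $G_t=O(h_j/\ell_j)$, uniformly in $t$. Also, $G$ is affine in $\rho$. For $j\le0$ we have $h_j/\ell_j\le2N\,2^{j(1-1/\theta)}$, which is bounded if $\theta\ge1$. This gives the regularity asserted in (b).

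**Step 4: The rigid body.** Let $d=0$, so that $F=f$. The quantity

$$w:=\dot z-F=b_1b_2+\Phi_1b_2+\Phi_2b_1+\rho\cdot b$$

satisfies $|w|\le(M+|\Phi|+|b|)|b|$. In closed loop,

$$\dot b=-2(1+|b|)b+u-\Phi_zw .$$

Step 3 gives $|\Phi_zw|\le(C/N)(1+|b|)|b|$. For large $N$, therefore,

$$b\cdot\dot b\le-(1+|b|)|b|^2+|b||u|. \tag{15}$$

We now fix $N$. For $z\ne0$, Lemma 4 gives $\dot W\le-D/2+2|w|$. By (3) and (13), $|\Phi|^2\le CD$, so $2|\Phi||b|\le D/4+C|b|^2$. Using (4) and (5), we find $c_1,c_2>0$, independent of $\rho$, with

$$\dot W\le-c_1\Delta(W)+c_2(|b|+|b|^2). \tag{16}$$

Put $c_3=1+c_2^2/c_1$ and

$$V(t,e)=\int_0^{W(t,z)}\Delta(r)\,dr+c_3\big(|b|^2+|b|^4\big). \tag{17}$$

The first term is $O(z^2)$, and its gradient $\Delta(W)\nabla W$ tends to zero as $z\to0$. Hence $V$ is $C^1$. By (5) and Step 3, $V$ and $\nabla V$ obey the bounds in Definition 3, uniformly in $\rho$.

By (15) and Young's inequality,

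$$\frac{d}{dt}\big(|b|^2+|b|^4\big)\le-|b|^2-|b|^4+|u|^2+|u|^4 .$$

Young's inequality also gives

$$c_2\Delta(W)(|b|+|b|^2)\le\frac{c_1}2\Delta(W)^2+\frac{c_2^2}{c_1}\big(|b|^2+|b|^4\big).$$

Combining these with (16) yields

$$\dot V\le-\frac{c_1}2\Delta(W)^2-|b|^2-|b|^4+c_3\big(|u|^2+|u|^4\big).$$

This also holds at $z=0$, where the first term of (17) has zero gradient. Since $\Delta\in\mathcal K_\infty$ when $d=0$, part (c) follows.

Now let $u=0$ and $U=W+(c_2+1)|b|$. This function is comparable to $|e|$ and is locally absolutely continuous along solutions. The derivatives of $W$ and $|b|$ vanish almost everywhere on their respective zero sets. So (15) and (16) give

$$\dot U\le-c_1\Delta(W)-|b|\quad\text{almost everywhere}. \tag{18}$$

In particular, $U$ is nonincreasing. If $|e(t_0)|\le R$, then (18) implies $\dot U\le-c_4U^{1+1/\lambda}$, where $c_4>0$ depends on $R$ but not on $\rho$. Integration gives

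$$U(t)\le U(t_0)\big(1+(c_4/\lambda)\,U(t_0)^{1/\lambda}(t-t_0)\big)^{-\lambda},$$

which proves (9).

**Step 5: The unicycle.** Let $d=1$. The numerator of $F$ equals

$$f-\sigma P\big[(1-\phi^2)^{-1/2}-1\big],$$

so it differs from $f$ by at most $CD/N$. It is bounded by $Ch_j\ell_j$, while $|\Phi_1\partial_z\Phi_2|\le Ch_j\ell_j^2$. By (3), it follows that $|F-f|\le CD/N$.

Since $h_j\le1$, there is $R_0\ge1$, independent of $N$, with $|G|+2|\Phi|\le R_0$. The equation $\dot a=-2a+G+2\Phi$ shows that $\{|a|\le R_0\}$ is forward invariant. On this set,

$$w:=\dot z-F=b_1G_2-2a_1b_2+\rho_1b_1+\rho_2(\sin a_2-\sin\Phi_2)$$

satisfies $|w|\le C|b|$, and $\dot b=-2b-\Phi_zw$. For large $N$, Step 3 and Lemma 4 give

$$b\cdot\dot b\le-|b|^2,\qquad \dot W\le-\tfrac14D+C|b|\le-c_1\Delta(W)+c_2|b|$$

for suitable $c_1,c_2>0$. Hence (18) holds, and (9) follows as before when $|a(t_0)|\le R_0$.

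If $|a(t_0)|>R_0$, then $\frac{d}{dt}|a|\le-|a|$ until $|a|=R_0$. This takes time at most $\ln R$, during which $|\dot z|$ is bounded in terms of $R$. Since $1\le|e(t_0)|\le R$ in this case, enlarging $C_R$ absorbs the transient. The proof of Theorem 5 is complete. ∎

Causality is essential in (a). Any positive preview removes both the Hölder assumption and its effect on the exponent.

**Corollary 6.** *Let $d\in\{0,1\}$, $M,\delta>0$ and $0<\lambda'<1$. There is a controller that at time $t$ uses only $t$, $e(t)$ and the values of $\rho$ on $[t-\delta,t+\delta]$, and that has the following properties uniformly over all continuous $\rho$ with $|\rho|\le M$. It is locally Lipschitz in $e$, uniformly in $t$. It satisfies (9) with $\lambda'$ in place of $\lambda$. If $d=0$, then (17) is a strict DIS Lyapunov function for the closed loop.*

*Proof.* Choose $\theta$ so that $\lambda=\lambda'$, take $N\ge1/\delta$, and extend $\rho$ by a constant to negative times. Fix a three-dimensional subspace of $C_c^\infty((0,1/2))$.

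On each cell where $\psi_j$ is switched on, choose the profile $\psi$ from this subspace so that $\rho_2\psi_j$ and $\rho_1\varphi_j$ have zero integral over the cell. These are two linear conditions, so we can also require $\int(\psi^{(d)})^2=1$. The normalized profiles form a compact set, so their derivatives are uniformly bounded.

Now $\dot Q_j=q_j$, so (6) holds without the Hölder bound. That bound was used nowhere else in Lemma 4 or Steps 3 to 5.

In the estimates, periodicity was used only to obtain $\xi_t=P-D$. An interval of length 2 contains at least $\ell_j^{-1}-1$ of the cells where $\psi_j$ is switched on, and meets at most $\ell_j^{-1}+1$ of them. Hence $|\xi_t-P+D|\le D/N$, and this extra term is absorbed in the proof of (5). The remaining estimates are unchanged. ∎

In particular, condition (1) can be dropped for every rigid body reference that is known in advance and has $\omega_{1r},\omega_{2r}$ bounded.

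**Remark 7.** Without preview, a bound on the size of the reference inputs is not enough. Suppose we only know bounds on $|\rho|$ and, when $d=0$, on $|\dot\rho|$. In Step 1, $|g|+|g^{(1-d)}|\le C\varepsilon$ for every small $\ell$. After scaling down $B$, we may therefore use a single stage with $\varepsilon$ fixed and $\ell$ arbitrarily small. By (11), the error then stays above $\beta\varepsilon/2$ for an arbitrarily long time. So no causal response of finite gain from $e_0\neq0$ converges uniformly over that class.

**Remark 8.** For $d=0$ and $\theta=1$, the locally Lipschitz feedback in (b) cannot be replaced by a $C^1$ one. Suppose that $K$ is $C^1$, periodic in $t$, zero at $e=0$, and satisfies (9). Solve

$$\dot a=K\big(t,(a,\varepsilon),(-a_2,0)\big),\qquad a(0)=0.$$

Then $e=(a,\varepsilon)$ is the closed-loop solution for $\rho=(-a_2,0)$.

Both $K$ and $K_t$ vanish at $e=0$. So for small $r$, the quantities $\rho,\dot\rho,\ddot\rho$ are uniformly small as long as $|e|\le r$. On any interval $[0,t_1]$ where $|e|\le r$, the function $\rho$ therefore extends to a member of $\mathcal R(1,M)$, by cutting off its tangent line at $t_1$. For small $\varepsilon$, (9) then prevents $|e|$ from reaching $r$. Hence $\rho\in\mathcal R(1,M)$ and $z\equiv\varepsilon$, which contradicts (9).

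## 4. Illustration

Malisoff and Mazenc (2005) track $\omega_{1r}=\sin t$, $\omega_{2r}=\omega_{3r}=0$. Consider instead the interrupted motion

$$\omega_{1r}(t)=\sin(t)\,\big(\max\{0,\sin\ln(1+t)\}\big)^3,\qquad \omega_{2r}=\omega_{3r}=0 .$$

It rests on arbitrarily long intervals, so (1) fails for all $\tau$ and $\varepsilon$. It does not converge either. Its second derivative is bounded, so it belongs to $\mathcal R(1,M)$ for some $M$.

Here $k=1$, the profile $\psi$ is a normalized second derivative of a bump function, and $\ell_j=2^j/N$ for $j\le0$. The torques $\delta_i=\dot\omega_{ir}+K_i$ make the error dynamics ISS, with strict Lyapunov function (17). Without disturbances they give $|e(t)|=O(t^{-1/3})$. The same feedback does so for every member of $\mathcal R(1,M)$. By Theorem 5(a), no causal controller of finite gain achieves $o(t^{-1/3})$ for all of them.

Next consider a unicycle with forward speed $\nu$ and turning rate $\omega$, following a reference vehicle with inputs $\nu_r,\omega_r$. Let $(x_e,y_e)$ be the position of the reference in the follower's frame, and let $\vartheta_e\in\mathbb R$ be the heading error. The standard error equations (Kanayama et al., 1990) are

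$$\dot x_e=\omega y_e-\nu+\nu_r\cos\vartheta_e,\qquad \dot y_e=-\omega x_e+\nu_r\sin\vartheta_e,\qquad \dot\vartheta_e=\omega_r-\omega .$$

They become $(\Sigma_1)$ under the substitutions

$$a=(x_e,\vartheta_e),\quad z=y_e,\quad \rho=(-\omega_r,\nu_r),\quad \omega=\omega_r-v_2,\quad \nu=\omega y_e+\nu_r\cos\vartheta_e-v_1 .$$

Near $e=0$, a linear bound on $v$ is equivalent to a linear bound on $(\nu-\nu_r,\omega-\omega_r)$. Known bounds on the reference velocities and accelerations correspond to $\theta=1$. In that case the best rate among causal controllers of finite gain is $t^{-1/2}$, and a locally Lipschitz periodic feedback attains it.

## 5. Conclusion

For bounded references with a known Hölder bound on their inputs, we found the exact worst-case decay exponent of causal, linearly bounded tracking controllers for the rigid body velocities and the unicycle. For the rigid body, the optimal rate is compatible with explicit strict ISS Lyapunov functions and requires no excitation from the reference. Our feedback oscillates ever faster as the error shrinks, and we have not optimized $N$ or the ISS gain. The lower bound does not apply to controllers that violate the linear gain bound in Definition 2.
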